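# Simple Laws in Noisy Databases: Lattice-Based Hardness Beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite and Schmeidler explained why people overlook regularities in their own data by showing that subset regression is NP-complete. That result concerns the worst database. We prove one that concerns every database recorded with a little noise. Take any binary database with $n$ cases and polynomially many variables, and flip each entry independently with probability $n^{-1/3}$. Fix $\varepsilon>0$. If the number of variables is a large enough polynomial, almost every variable is an exact linear function of at most $\varepsilon n$ others. Yet, assuming that polynomial-size circuits cannot approximate a standard lattice problem within polynomial factors in the worst case, no efficient procedure has a non-negligible chance of finding any exact linear law with at most $(1-\varepsilon)n$ predictors. The same holds for laws with $R^2\ge 1-n^{-C}$, for a suitable constant $C$. The bound on the number of predictors is essentially optimal, since elimination finds exact laws with $n-1$ predictors. The main step is unconditional: with high probability, every such near-perfect law, whatever its real coefficients, contains an exact relation with polynomially bounded integer coefficients.

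> "But when a rule is very complex, what conforms to it passes for irregular." (Leibniz, *Discourse on Metaphysics*, §6)

## 1 Motivation

Carla: "I have been through all the data. There is nothing more in there."

Dev: "Did you try every combination of variables?"

Carla: "Of course not. But the databases on which search is hard were built by mathematicians. Mine was collected by clerks."

Dev: "Do your clerks make mistakes?"

Carla: "Rarely, and at random."

Dev: "Then, with as many variables as you have, nearly every one of them obeys an exact law far simpler than any exact law you will find."

Carla: "Show me one."

Dev: "I can't. And if anyone ever does, you should stop believing that the mistakes are random."

Carla is objecting to an argument of Aragones, Gilboa, Postlewaite and Schmeidler (2003, 2005), henceforth AGPS. They proved that it is NP-complete to decide whether $k$ variables can attain a given $R^2$. They concluded that a person need not know which combinations of accuracy and simplicity her data allow, so that she can learn something without being told any new fact.

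Carla grants the theorem and denies that it applies to her. This paper shows that, under a standard assumption of cryptography, Dev's reply is correct.

## 2 Worst Cases and Actual Cases

NP-completeness says that every efficient method fails somewhere. A theory of what people fail to notice needs to know where. The distinction matters: the simplex method is slow in the worst case, but a suitable version of it becomes fast on every input once that input is slightly perturbed (Spielman and Teng, 2004). Measurement error might similarly destroy the delicate databases on which the theorem of AGPS rests.

We find the opposite. Near the top of the accuracy scale, measurement error makes *every* database with enough variables hard, including those that were easy before.

This bears on a second question. If a database is certain to contain simple coincidences, why should anybody be impressed when one is pointed out? Our answer is that coincidences of this kind are abundant but cannot be found. The existence of a law may then be no evidence at all, while the ability to exhibit it is strong evidence.

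## 3 Outline

A *database* is an $n\times m$ matrix $M$ with entries in $\{0,\dots,B\}$. Rows are cases and columns are variables. It is *binary* if $B=1$. Dividing by $B$ gives the degrees in $[0,1]$ used by AGPS.

A *law* $(t,K)$ consists of a target variable $t$ and a set $K$ of other variables. Its *complexity* is $|K|$. Its *accuracy* is the $R^2$ of the least-squares regression of $t$ on $K$, with an intercept and unrestricted real coefficients. We set $R^2=1$ if $t$ is constant. A law is *perfect* if $R^2=1$.

An *efficient procedure* is a sequence of randomized circuits of size polynomial in the size of the database. This includes every polynomial-time algorithm. A probability is *negligible* if it vanishes faster than every inverse power of $n$ (or of $\ell$, below).

Our hardness results rest on the following problem of Ajtai (1996).

**Problem SHORT INTEGER SOLUTION (SIS):** Given a uniformly random matrix $A$ over $\mathbb Z_q$ with $\ell$ rows and $\mu$ columns, find a nonzero integer vector $w$ of Euclidean norm at most $\beta$ such that $Aw\equiv0 \pmod q$.

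**Assumption L.** *For every positive integer $c$ there is a $c'$ such that polynomial-size circuits solve SIS with negligible probability when $\mu=\beta=\ell^c$ and $q$ is the least power of two exceeding $\ell^{c'}$.*

Assumption L follows from the worst-case hardness of approximating shortest independent vectors in a lattice within polynomial factors.

Section 4 treats a fixed target in a database of coin tosses. Section 5 gives the main theorem, which allows any target and any noisy database. Section 6 concludes. Appendix A contains the proofs, and Appendix B gives the background on lattices.

## 4 Targeted Learning

### 4.1 Perfect Laws

A *coin-toss database* is a binary database with independent fair entries. Thus a statement that holds with probability tending to one holds for almost every binary database. Call the first variable $Y$.

The proof of AGPS uses only the value $R^2=1$, so it concerns the following problem.

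**Problem PERFECT LAW:** Given a database and a number $k$, find at most $k$ predictors that give $R^2=1$ for $Y$.

**Theorem 1** *Let $0<\varepsilon<1/2$ and $\gamma>1+2/\varepsilon$. Consider a coin-toss database with $m=\lceil n^\gamma\rceil$ variables.*

*(i) With probability tending to one, $Y$ has a perfect law of complexity at most $\varepsilon n$.*

*(ii) Whenever $Y$ has a perfect law, one of complexity at most $n-1$ can be found in polynomial time.*

*(iii) Under Assumption L there is a constant $C$ such that every efficient procedure has negligible probability of finding a law for $Y$ with complexity at most $(1-\varepsilon)n$ and accuracy at least $1-n^{-C}$.*

A law with $n-1$ predictors and an intercept has one coefficient per case, so it merely restates the data. By Theorem 1, an agent who insists on a perfect fit cannot save even one percent of these coefficients. This is so even when there is a law that saves ninety-nine percent of them, and which she could verify at once.

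### 4.2 Imperfect Laws

Part (iii) concerns the top of the accuracy scale. It must, because a simple stepwise method comes polynomially close to a perfect fit.

**Proposition 2** *Let $0<\alpha<1$ and $\gamma>1$. On a coin-toss database with $m=\lceil n^\gamma\rceil$, a polynomial-time algorithm finds, with probability tending to one, a law for $Y$ with complexity at most $\alpha n$ and accuracy at least $1-n^{-\alpha(\gamma-1)/50}$.*

Consider, in the setting of Theorem 1, any complexity between $\varepsilon n$ and $(1-\varepsilon)n$. The smallest feasible value of $1-R^2$ is zero. Under Assumption L, the smallest value that can be found lies between two fixed inverse powers of $n$.

## 5 Untargeted Learning

### 5.1 Noisy Databases

Now let the agent choose the target as well as the predictors. There is much for her to find, whatever the data.

**Proposition 3** *Let $k$ be even, with $2\le k\le n$. In every database, all but at most $n(nB)^{2n/k}$ variables are targets of a perfect law with complexity less than $k$ and all coefficients equal to $\pm1$.*

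A *noisy database with noise level $\eta$* is a random matrix

$$M=M^0+\Xi .$$

Here $M^0$ is any fixed matrix with entries in $\{0,\dots,B-1\}$. The entries of $\Xi$ are independent bits, and $\Xi_{ij}=1$ with some probability $p_{ij}\in[\eta,1-\eta]$.

For $B=1$ and $p_{ij}=1/2$ this is the coin-toss database. For $B=1$ and $p_{ij}\in\{\eta,1-\eta\}$ it is an arbitrary binary database in which each entry is misrecorded with probability $\eta$. For larger $B$ it describes graded attributes with noise in the last digit.

Our main result is the following.

**Theorem 4** *Fix $0<\alpha<1$ and $\gamma\ge1$. Under Assumption L there is a constant $C=C(\alpha,\gamma)$ with the following property. For every sequence of noisy databases with $m,B\le n^\gamma$ and $\eta\ge n^{-1/3}$, every efficient procedure has negligible probability of finding any law with complexity at most $\alpha n$ and accuracy at least $1-n^{-C}$. The procedure may depend arbitrarily on $M^0$ and on the probabilities $p_{ij}$.*

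Since the conclusion holds for every choice of $M^0$ and $(p_{ij})$, it also holds when these are drawn at random. The underlying variables may therefore depend on one another in any way. Only the recording errors need be independent.

### 5.2 Real Coefficients and Whole Numbers

A relation with small integer coefficients is the kind of object that SIS asks for. A regression need not supply one. Its coefficients are real, and even for a perfect law, Cramer's rule bounds their numerators and denominators only by a quantity at least exponential in $|K|$. Large integer solutions to the SIS equations are easy to find.

The next theorem closes this gap. It needs no computational assumption.

**Theorem 5** *Fix $0<\alpha<1$ and $\gamma\ge1$. There is a constant $C=C(\alpha,\gamma)$ such that, for large $n$, every noisy database with $m,B\le n^\gamma$ and $\eta\ge n^{-1/3}$ has the following property with probability at least $1-e^{-\sqrt n}$. For every law $(t,K)$ with complexity at most $\alpha n$ and accuracy at least $1-n^{-C}$, there is a nonzero integer vector $w$, supported on $K\cup\{t\}$, such that $\|w\|_\infty\le n^C$ and $Mw$ is a constant vector.*

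The idea is as follows. About $\alpha n$ cases determine the coefficients, and the other cases must then fit by luck. Searching over all sets of variables supplies only a polynomial factor of luck per case. So the coefficients must fit a fresh case with inverse polynomial probability. This forces arithmetic structure on nearly all of them, and the noise extends that structure to the rest.

### 5.3 Very Many Variables

With a stronger assumption, the ratio between the complexity that can be found and the complexity that is feasible grows as a power of $n$.

**Assumption L⁺.** *There is an $a\in(0,1/3)$ such that, for all large $\ell$ and $q=2^{\lfloor \ell^a\rfloor}$, no circuit of size at most $q$ solves SIS with $\mu=\beta=\lfloor q^{1/4}\rfloor$ with probability at least $1/q$.*

**Theorem 6** *Under Assumption L⁺ there is a $\kappa>0$ with the following property. For every sequence of binary noisy databases with $m\le2^{n^\kappa}$ and $\eta\ge n^{-\kappa}$, every efficient procedure finds a perfect law of complexity at most $n-n^{1-\kappa}$ with probability less than $2^{-n^\kappa}$, for all large $n$.*

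When $m=\lfloor2^{n^\kappa}\rfloor$, Proposition 3 gives almost every variable a perfect law of complexity $O(n^{1-\kappa}\log n)$.

## 6 Conclusion

### 6.1 Related Literature

Worst-case hardness of subset regression was proved by Natarajan (1995) and by AGPS. Foster, Karloff and Thaler (2015) showed that it persists when both accuracy and simplicity are greatly relaxed. Recent worst-case results include Bhattiprolu, Guruswami, Lee and Ren (2025) on sparse vectors in real subspaces, and Lin, Mirrokni and Woodruff (2026) on the role of the condition number. All of these use specially constructed matrices.

Closest to our work are reductions from lattice problems to statistical ones. Gupte, Vafa and Vaikuntanathan (2024) treat sparse regression in which the response is generated by a planted law. Vafa and Vaikuntanathan (2025), and Bogdanov, Rosen, Vafa and Vaikuntanathan (2025), treat Gaussian matrices with nothing planted, but restrict the coefficients to signs or bounded integers. Wang, Berthet and Plan (2016) show, under a planted clique assumption, that good conditioning of random designs is hard to certify. We know of no earlier result that derives, from a worst-case assumption, hardness of subset regression with unrestricted coefficients on coin-toss data, or on noisy copies of every database.

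For perfect laws in coin-toss data there is a shorter route to a weaker conclusion. Such a law yields a low-weight word in a random binary code, and one may simply assume that these are hard to find, as do Applebaum et al. (2017). That route stops near $n/2$ predictors, where elimination finds such words, and it does not cover imperfect laws.

Proposition 3 is a standard use of the pigeonhole principle. For random sign matrices, Ferber, Sah, Sawhney and Zhu (2023) determined the asymptotic size of the smallest dependent set of columns. Theorem 5 describes the dependencies and near-dependencies above that size.

Our proofs borrow several tools. Encoding residues by their binary digits is standard in lattice cryptography (Micciancio and Peikert, 2012). Exposing the rows that determine a kernel vector goes back to Komlós (1967), and the use of a maximal minor follows Goreinov and Tyrtyshnikov (2001). Lemma B is a variant of known inverse Littlewood–Offord theorems. Its proof combines the level sets of Halász (1977), the sumset argument of Nguyen and Vu (2011), the covering lemma of Ruzsa (1999), and a passage from slow growth to frequencies in the manner of Green and Ruzsa (2007). The use of distinct subset sums in Theorem 6 comes from Tao and Vu (2009).

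### 6.2 Discussion

The results are asymptotic, and the constant $C$ supplied by the proof is large. We do not determine its best value, and we do not claim that the noise level $n^{-1/3}$ is the lowest possible. We prove nothing about a fixed accuracy such as $R^2=0.99$. Indeed, Proposition 2 shows that such accuracy is easily reached on coin-toss data with $\alpha n$ predictors.

Finite precision also matters. Data drawn from a density almost surely have no perfect law with fewer than $n-1$ predictors. Finally, we treat only linear regression, and not the non-parametric, exclusionary or conditional rules of AGPS.

The perfect laws of a noisy database are coincidences, and we do not suggest that they predict new cases. This agrees with the definition of AGPS, for whom a rule is a regularity of the data in hand.

### 6.3 Implications

Under Assumption L, three conclusions follow for databases in the range of Theorem 4 with enough variables for Proposition 3 to apply.

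First, the gap between the laws that hold and the laws that an agent can find is not an artifact of contrived examples. It is present in almost every binary database, and it appears in every other once a vanishing fraction of entries is misrecorded at random.

Second, learning in advance does not close the gap. The agent may study the underlying database for as long as she likes and retain polynomially many notes. The noise defeats her all the same.

Third, pointing out a law can be persuasive even when its existence was never in doubt. Suppose Carla believes that her data were recorded with independent noise, and that Dev is efficient and did not control that noise. She knows that simple perfect laws exist. She also assigns negligible probability to his producing one. If he does, she has strong grounds to revise her beliefs, although he has added no entry to her database.

## 7 Appendix A: Proofs

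Throughout, $n$ is large. For a database $M$, let $N$ be the matrix whose $n-1$ rows are $N_i=M_i-M_1$, for $i=2,\dots,n$. Then $|N_{ij}|\le B$, and $Mw$ is constant if and only if $Nw=0$. Write $N_S$ for the columns in a set $S$.

In a noisy database, conditionally on $M_1$, the entries of $N$ are independent. Each takes two consecutive integer values, both with probability at least $\eta$. All probability estimates for $N$ are made conditionally on $M_1$.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer, and $e(x)=e^{2\pi i x}$.

**Proof of Theorem 1:**

For (i), apply Proposition 3 with $k$ the largest even integer not exceeding $\varepsilon n$. The variables are exchangeable, so $Y$ is among the exceptions with probability at most $n^{1+2n/k}/m\to0$.

For (ii), take as predictors a basis among the columns of $N$ other than $Y$.

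Part (iii) is a special case of Theorem 4. □

**Proof of Proposition 2:**

Recode the entries as $\pm1$, which does not change $R^2$. Form $k=\lfloor\alpha n\rfloor$ disjoint blocks of at least $n^{\gamma-1}/2$ predictors each. Put $\tau^2=(\gamma-1)\ln n/(10n)$.

We keep a residual $r$, initially $Y$, and stop if it vanishes. Let $\Phi=\sum_i r_i^4$ and $a=(\Phi/n)^{1/4}$. Then $\|r\|^2\le na^2$ and $\|r\|_\infty\le n^{1/4}a$. From the next block choose the column $x$ that maximizes $\sum_i r_i^3x_i$. Replace $r$ by $r-\sigma a x$, where $\sigma\in[\tau/2,\tau]$ is such that $\sigma a$ is a power of two. The number of binary digits needed grows by $O(\log n)$ per step.

We claim that a fresh column satisfies

$$\sum_i r_i^3x_i\ge3\tau\Phi/a \tag{1}$$

with probability at least $n^{-0.9(\gamma-1)}/144$.

Let $v=3\tau r/a$, so that $\|v\|_\infty\le1/2$ and $\|v\|^2\le9\tau^2n$. Let $P_v$ be the distribution of independent signs with means $v_i$. Under $P_v$, the variable $Z=\sum_i r_i^3(x_i-v_i)$ has mean zero and $EZ^4\le3(EZ^2)^2$. Event (1) is the event $Z\ge0$. By the Cauchy–Schwarz and Hölder inequalities,

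$$P_v(Z\ge0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{12}.$$

The density of $P_v$ relative to fair signs has second moment $\prod_i(1+v_i^2)\le e^{9\tau^2n}$. Another application of Cauchy–Schwarz proves the claim.

Hence, with probability tending to one, (1) holds at every step. Expanding the fourth power shows that each step multiplies $\Phi$ by at most

$$1-12\sigma\tau+6\sigma^2+4\sigma^3+\sigma^4\le1-\tau^2/2 .$$

At the end, $\|r\|^2\le\sqrt{n\Phi}\le ne^{-\tau^2k/4}$. The total sum of squares of $Y$ exceeds $n/2$ with probability tending to one. So $1-R^2\le2e^{-\tau^2k/4}\le n^{-\alpha(\gamma-1)/50}$. □

**Proof of Proposition 3:**

Let $F$ be the set of variables with no such law, and let $j=k/2$. We may assume $|F|\ge j$. If two distinct $j$-element subsets of $F$ had the same sum, a variable in their symmetric difference would be a $\pm1$ combination of fewer than $k$ others. So all these sums are distinct, and

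$$(|F|/j)^j\le\binom{|F|}{j}\le(jB+1)^n\le(nB)^n.\qquad\square$$

**Proof of Theorem 4:**

We use Theorem 5, which is proved independently below, and the following embedding.

**Lemma A.** *Fix a noisy database with $\eta\ge n^{-1/3}$. Let $q=2^L$ and suppose that $\ell L\lceil\sqrt n\rceil<n$. There is a randomized circuit, of size polynomial in that of the database, that turns a uniform matrix $A\in\mathbb Z_q^{\ell\times m}$ into a database $M$ such that:*

*(a) for every integer vector $w$, $Nw=0$ implies $Aw\equiv0\pmod q$;*

*(b) the distribution of $M$ is within $nm\,e^{-\eta\sqrt n}$ of that of the noisy database in total variation.*

*Proof.* Among rows $2,\dots,n$, reserve disjoint groups of $J=\lceil\sqrt n\rceil$ rows, indexed by pairs $(h,d)$ with $1\le h\le\ell$ and $0\le d<L$. Draw all other rows, including the first, from their correct distributions. Let $s_{hdj}$ denote the sum of column $j$ of $N$ over group $(h,d)$. We arrange that

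$$\sum_{d<L}2^d s_{hdj}\equiv A_{hj}\pmod{2^L}\quad\text{for all }h,j. \tag{2}$$

This implies (a).

For each $h$ and $j$, treat $d=0,1,\dots,L-1$ in turn. If (2) already holds modulo $2^d$, exactly one parity of $s_{hdj}$ makes it hold modulo $2^{d+1}$. Draw the $J$ entries concerned from their correct distribution, conditioned on this parity.

The required parity is the sum modulo two of the $d$-th binary digit of $A_{hj}$ and a function of lower digits and earlier draws. It is therefore uniform given all earlier draws. Under the correct distribution,

$$|E(-1)^{s_{hdj}}|\le(1-2\eta)^J\le e^{-2\eta\sqrt n}.$$

So each of the fewer than $nm$ conditioned draws adds at most $e^{-2\eta\sqrt n}$ to the total variation distance.

To implement a conditioned draw, try $n$ times, and if every try fails, flip the last noise bit. Each parity has probability at least $1/3$, so the flip is needed with probability $e^{-\Omega(n)}$. Rounding the $p_{ij}$ to $n$ binary digits also costs $e^{-\Omega(n)}$ per entry. This proves (b). □

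Take $C$ from Theorem 5. Suppose that a procedure succeeds with inverse polynomial probability for infinitely many $n$. Put $\ell=\lfloor n^{1/3}\rfloor$, keeping one such $n$ for each value of $\ell$ that occurs. Choose $c$ with $m\le\ell^c$ and $n^{C+1}\le\ell^c$, and take $q$ from Assumption L. Then $L=O(\log n)$, so Lemma A applies.

Given an SIS matrix, apply Lemma A to its first $m$ columns and run the procedure on the resulting database. By (b), with inverse polynomial probability the procedure succeeds and the property in Theorem 5 holds. Assume both, and let $(t,K)$ be the output.

By Theorem 5, the columns $K\cup\{t\}$ of $N$ are linearly dependent. Find a minimal dependent subset $S$ by elimination. The kernel of $N_S$ is one-dimensional. Compute its primitive integer generator $w$.

The set $S$ itself carries a perfect law of complexity at most $\alpha n$. By Theorem 5 again, some nonzero integer multiple of $w$ has entries at most $n^C$ in absolute value. Hence $\|w\|\le n^{C+1}\le\ell^c$. By (a), the vector $w$, padded with zeros, solves SIS. This contradicts Assumption L. □

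**Proof of Theorem 5:**

We may take $\eta=n^{-1/3}$. For an integer vector $z$, define

$$\Psi(z)=\int_0^1\exp\Big(-4\eta\sum_j\|z_j\theta\|_{\mathbb T}^2\Big)\,d\theta .$$

For $p\in[\eta,1-\eta]$,

$$|1-p+pe(x)|^2=1-2p(1-p)(1-\cos2\pi x)\le\exp(-8\eta\|x\|_{\mathbb T}^2).$$

Fourier inversion therefore gives, for every row $i$ and every integer $y$,

$$\Pr[N_iz=y]\le\Psi(z). \tag{3}$$

The first lemma extracts arithmetic structure from a large value of $\Psi$. Its constant does not depend on the size of the entries of $z$.

**Lemma B.** *For all $a,d>0$ there is a $C'$ such that the following holds for large $n$. If $z\in\mathbb Z^s$, $s<n$, and $\Psi(z)\ge n^{-a}$, then there are a set $E$ of at most $\sqrt n$ coordinates and a number $\theta\in[n^{-C'},n^{-d}]$ such that $\|z_j\theta\|_{\mathbb T}\le n^{-d}$ for all $j\notin E$.*

*Proof. Step 1: a small sumset.* Put $\omega=(a+1)\ln n/(4\eta)$ and

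$$T=\Big\{\theta\in[0,1]:\sum_j\|z_j\theta\|_{\mathbb T}^2\le\omega\Big\}.$$

Outside $T$ the integrand of $\Psi$ is at most $n^{-a-1}$. So $T$ has measure $|T|\ge n^{-a}/2$.

Let $E$ consist of the coordinates $j$ for which the average of $\|z_j\theta\|_{\mathbb T}^2$ over $T$ exceeds $\omega/\sqrt n$. Then $|E|\le\sqrt n$. Put $Z=\{0\}\cup\{\pm z_j:j\notin E\}$, and let $Z_h$ be the set of sums of $h$ elements of $Z$. These sets are symmetric and increase with $h$.

Let $J=\lfloor n^{1/15}\rfloor$. For $y\in Z_J$, the triangle inequality in $L^2(T)$ shows that the average of $\|y\theta\|_{\mathbb T}^2$ over $T$ is at most

$$J^2\omega/\sqrt n=O(n^{-1/30}\ln n)\le1/40 .$$

Since $\cos2\pi x\ge1-2\pi^2\|x\|_{\mathbb T}^2$, it follows that $|\int_Te(y\theta)\,d\theta|\ge|T|/2$. By Parseval's identity, the squared moduli of these integrals, over all integers $y$, sum to $|T|$. Hence

$$|Z_J|\le4/|T|\le8n^a .$$

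*Step 2: polynomial growth.* At least $(\ln n)/25$ powers $g$ of four satisfy $4g\le J$. The product of the corresponding ratios $|Z_{4g}|/|Z_g|$ is at most $n^{a+1}$. So for one such $g$ the ratio is at most the constant $D=\lceil e^{25(a+1)}\rceil$.

Choose a maximal set $W\subset Z_{3g}$ such that the translates $x+Z_g$, for $x\in W$, are disjoint. They lie in $Z_{4g}$, so $|W|\le D$. By maximality, $Z_{3g}\subset W+Z_{2g}$. By induction on $h\ge2$, every element of $Z_{hg}$ is a sum of $h-2$ elements of $W$ and one element of $Z_{2g}$. Therefore

$$|Z_h|\le|Z_{hg}|\le8n^ah^D\qquad\text{for all }h\ge2 .$$

*Step 3: a frequency.* Let $G_h=Z_h+\{-h,\dots,h\}$ and $h_0=\lceil n^{2d+2}\rceil$. By Step 2, $|G_{h_0}|\le n^{C''}$, where $C''$ depends only on $a$ and $d$. So for some $h<h_0$,

$$|G_{h+1}|/|G_h|\le n^{C''/h_0}\le1+n^{-2d-1}.$$

Write $G=G_h$, and let $f(\theta)=|\sum_{x\in G}e(x\theta)|^2/|G|$. This is an even probability density on $[-1/2,1/2]$, bounded by $n^{C''}$.

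For $y=1$, and for $y=z_j$ with $j\notin E$, both $G$ and $G+y$ lie in $G_{h+1}$. Their symmetric difference thus has at most $2n^{-2d-1}|G|$ elements. By Parseval's identity and the inequality $|1-e(x)|\ge4\|x\|_{\mathbb T}$,

$$\int\|y\theta\|_{\mathbb T}^2\,f(\theta)\,d\theta\le n^{-2d-1}/8 .$$

There are at most $n$ such values of $y$. By Markov's inequality, the set on which all of them satisfy $\|y\theta\|_{\mathbb T}\le n^{-d}$ has $f$-probability at least $7/8$. This symmetric set therefore has Lebesgue measure at least $\frac78n^{-C''}$, and it contains some $\theta\ge n^{-C''}/4$. The condition for $y=1$ gives $\theta\le n^{-d}$. Take $C'=C''+1$. □

The second lemma will control the exceptional coordinates.

**Lemma C.** *With probability at least $1-\exp(-n^{2/3}/3)$, for every set $E$ of at most $\sqrt n$ columns and every $u\in[-1/2,1/2]^E$,*

$$\max_i\Big\|\sum_{j\in E}N_{ij}u_j\Big\|_{\mathbb T}\ \ge\ \tfrac18\|u\|_\infty .$$

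*Proof.* It suffices to show that the left side is at least $1/16$ whenever $\|u\|_\infty\ge1/4$. The general case follows on multiplying a nonzero $u$ by the integer $\lfloor1/(2\|u\|_\infty)\rfloor$.

Round $u$ to a vector $u'$ of multiples of $1/(32Bn)$. This changes each row sum by at most $1/64$, and leaves a coordinate $j$ with $3/16\le|u'_j|\le1/2$.

Fix $u'$ and a row $i$, and condition on all entries of that row except $N_{ij}$. The two possible row sums differ by $u'_j$, so one of them is at distance at least $3/32$ from the integers. It occurs with probability at least $\eta$.

The probability that this happens in no row is at most $(1-\eta)^{n-1}\le\exp(-n^{2/3}/2)$. There are $\exp(O(\sqrt n\ln n))$ pairs $(E,u')$. A union bound completes the proof, since $3/32-1/64\ge1/16$. □

We now fix the constants. Put

$$a=\gamma+2+\frac{2(\gamma+1)}{1-\alpha},\qquad d=2\gamma+2 .$$

Take $C'$ from Lemma B, and put

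$$\delta=n^{-d},\qquad\zeta=n^{-C'},\qquad C=2(C'+\gamma+2).$$

*Step 1: a union bound.* Consider triples $(S,I,j_0)$, where $S$ is a set of $s$ columns with $2\le s\le\alpha n+1$, $I$ is a set of $s-1$ rows, and $j_0\in S$. If the minor of $N$ on rows $I$ and columns $S\setminus\{j_0\}$ is nonzero, there is a unique $b\in\mathbb R^S$ with $b_{j_0}=1$ and $N_ib=0$ for all $i\in I$. Let $z$ be obtained by rounding each coordinate of $b/\zeta$ to a nearest integer, with a fixed rule for ties.

Call the triple *bad* if that minor is nonzero, $\Psi(z)<n^{-a}$, and $|N_iz|\le3Bn/2$ for every $i\notin I$.

The vector $z$ depends only on the rows in $I$. There are $n-s\ge(1-\alpha)n/2$ other rows. By (3), a given triple is bad with probability at most

$$(4Bn\cdot n^{-a})^{n-s}\le n^{-(\gamma+1)n}.$$

There are at most $m^n4^n\le n^{\gamma n}4^n$ triples. So, with probability at least $1-e^{-\sqrt n}$, no triple is bad and the conclusion of Lemma C holds. Assume both from now on.

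*Step 2: replacing the regression coefficients.* Let $(t,K)$ be a law as in the theorem, and put $S=K\cup\{t\}$. Its residual $r$ satisfies $\|r\|^2\le n^{1-C}B^2$. The vector $(r_i-r_1)_{i\ge2}$ equals $N_Sv$ for some $v$ with $v_t=1$. After normalizing, we have a unit vector $v$ with

$$\|N_Sv\|\le2\sqrt n\,\|r\|\le2nBn^{-C/2}\le\zeta .$$

If the columns of $N_S$ are dependent, replace $S$ by a minimal dependent subset and $v$ by a unit vector in its kernel. In either case $N_S$ now has rank at least $s-1$, where $s=|S|$. If $s=1$, the single column is an integer vector of norm less than one. It is then zero, and we are done. So let $s\ge2$.

Choose an $(s-1)\times(s-1)$ minor of $N_S$ with the largest absolute value, $\Delta>0$. Let $I$ be its rows and $j_0$ its omitted column, and define $b$ and $z$ as in Step 1. By Cramer's rule, $\|b\|_\infty=1$. We claim that

$$|N_ib|\le n\zeta\quad\text{for every }i. \tag{4}$$

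Suppose $N_ib\ne0$, and let $Q$ be the square submatrix of $N_S$ on the rows $I\cup\{i\}$. Then $|\det Q|=\Delta|N_ib|$. Every cofactor of $Q$ is at most $\Delta$ in absolute value, so $Q^{-1}$ has operator norm at most $s/|N_ib|$. Thus $1=\|Q^{-1}Qv\|\le s\zeta/|N_ib|$, which proves (4).

It follows that $|N_iz|\le n+Bs/2\le3Bn/2$ for every $i$. The triple is not bad, so $\Psi(z)\ge n^{-a}$.

*Step 3: rounding.* Take $E$ and $\theta$ from Lemma B. Put $\lambda=\theta/\zeta$, so that $1\le\lambda\le\delta/\zeta$. Write

$$\lambda b=w+u,\qquad w\in\mathbb Z^S,\quad u\in[-1/2,1/2]^S .$$

Since $\lambda b_{j_0}\ge1$, the vector $w$ is nonzero. Also $\|w\|_\infty\le\lambda+1/2\le n^C$.

For every $j$ we have $|\lambda b_j-\theta z_j|\le\theta/2$. Hence $|u_j|\le2\delta$ for $j\notin E$. By (4), $|\lambda N_ib|\le n\delta$. As $N_iw$ is an integer,

$$\Big\|\sum_{j\in E}N_{ij}u_j\Big\|_{\mathbb T}\le n\delta+2Bn\delta\le3Bn\delta\quad\text{for every }i .$$

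Lemma C now gives $|u_j|\le24Bn\delta$ for $j\in E$. Consequently

$$|N_iw|\le|\lambda N_ib|+B\sum_j|u_j|\le n\delta+2Bn\delta+24B^2n^{3/2}\delta\le27n^{-1/2}<1 .$$

Each $N_iw$ is an integer, so $Nw=0$. □

**Proof of Theorem 6:**

Take $a$ from Assumption L⁺ and put $\kappa=a/20$. We first show that, with probability at least $1-e^{-n}$, every minimal dependent set $S$ of at most $n-n^{1-\kappa}+1$ columns of $N$ has a primitive kernel vector $z$ with $\|z\|\le2^{n^{5\kappa}}$. This is trivial for $|S|=1$, so let $|S|\ge2$.

Call a set of coordinates *dissociated* if the sums of $z$ over its subsets are all distinct. Suppose a fixed vector $z$ has a dissociated set of $R$ coordinates. Conditioning on the other entries of a row shows that

$$\Pr[N_iz=0]\le(1-\eta)^R,$$

because at most one pattern of the $R$ noise bits gives zero.

The kernel vector $z$ is determined, up to sign, by $S$ and by some set $I$ of $|S|-1$ rows. At least $n^{1-\kappa}-1$ other rows must be orthogonal to it. There are at most $m^n2^n\le\exp(2n^{1+\kappa})$ pairs $(S,I)$. So the probability that some such $z$ has a dissociated set of at least $n^{4\kappa}$ coordinates is at most

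$$\exp\big(2n^{1+\kappa}-n^{3\kappa}(n^{1-\kappa}-1)\big)\le e^{-n}.$$

Outside this event, take a maximal dissociated set for $z$. It has size $R<n^{4\kappa}$. Let $g\in\mathbb Z^R$ list the entries of $z$ on it. By maximality, every entry of $z$ is a combination of the entries of $g$ with coefficients in $\{0,\pm1\}$. Thus $z=\Gamma g$, where $\Gamma$ has entries in $\{0,\pm1\}$ and contains the $R\times R$ identity matrix among its rows.

The matrix $N_S\Gamma$ has entries at most $n$ in absolute value and has $g\neq0$ in its kernel. By Cramer's rule, it has a nonzero integer kernel vector $g'$ with entries at most $n^{2R}$ in absolute value. Then $\Gamma g'$ is a nonzero integer multiple of $z$. Hence $\|z\|\le n^{2R+2}\le2^{n^{5\kappa}}$, as claimed.

Now repeat the reduction of Theorem 4 with $\ell=\lfloor n^{1/3}\rfloor$, $L=\lfloor\ell^a\rfloor$ and $q=2^L$. Lemma A applies, because $\ell L\lceil\sqrt n\rceil=O(n^{17/18})$. Since $L\ge n^{6\kappa}$, both $m$ and $2^{n^{5\kappa}}$ are at most $\lfloor q^{1/4}\rfloor$. The resulting circuit has size $2^{O(n^\kappa)}\le q$.

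A procedure that succeeds with probability at least $2^{-n^\kappa}$ would therefore solve SIS with probability at least

$$2^{-n^\kappa}-e^{-n}-nm\exp(-n^{1/2-\kappa})\ge1/q .$$

For large $n$ this contradicts Assumption L⁺. □

## 8 Appendix B: Lattice Problems

A **lattice** of dimension $\ell$ is the set of integer combinations of $\ell$ linearly independent vectors in $\mathbb R^\ell$. The **shortest independent vectors problem** (SIVP) asks, given a basis, for $\ell$ linearly independent lattice vectors whose greatest length is as small as possible. The known polynomial-time algorithms approximate it only within nearly exponential factors.

A **worst-case to average-case reduction** turns a method that sometimes solves a random instance of one problem into a method that solves every instance of another. Ajtai (1996) found such a reduction for SIS. We use it in the following form, due to Micciancio and Regev (2007); see also Peikert (2016, Theorem 4.1.2).

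*Let $\mu$ and $\beta$ be polynomially bounded in $\ell$. There is a polynomial $P$ such that, for every polynomially bounded modulus $q\ge P(\ell)$, there is a randomized polynomial-time reduction from approximating SIVP within a polynomial factor, on every $\ell$-dimensional lattice, to solving SIS with non-negligible probability.*

Thus, if Assumption L fails, polynomial-size circuits approximate SIVP within a polynomial factor on all lattices of infinitely many dimensions. By the proof of Theorem 4, the same would follow from an efficient procedure that finds the laws described there in even one sequence of noisy databases.

Assumption L⁺ is a subexponential version of Assumption L. It is used only in Theorem 6.
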